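# How Far Ahead Can a DP-SGD Warm-Up Rank Coordinates?

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate-sparse private training selects its mask by post-processing noisy gradients. We ask how many examples $N$ are needed to find the coordinates that noise-free training would use. We allow every adaptive algorithm that accesses the data through clipped Gaussian noisy sums with total privacy budget $\mu$.

For convex quadratic losses whose per-example Hessians have rank at most $r$, estimating all coordinates of the gradient $t$ steps ahead takes $N\mu=\widetilde\Theta(r^{1/2-1/(2t)})$, for fixed $t$ and sufficiently small fixed error. The same law holds for ridge solutions and all other continuous spectral filters, with $t$ the degree needed to approximate the filter, except at the accuracies where that degree changes. For smooth, possibly nonconvex losses of $r$ linear features, the threshold is $\widetilde\Theta(\sqrt r)$ after a single step. A trusted curator needs only $N\mu=O(\sqrt{\log d})$ in dimension $d$.

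Our lower bounds are worst-case. They require $d/r$ and the per-example norm bound to exceed constants that depend on $t$. The main tool is a tight indistinguishability theorem for a chain of rotations held by different parties.

## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) [2] is the standard way to train on sensitive data. Its noise enters every trainable coordinate, which has motivated methods that train only a few of them [1, 3]. Without public data, the coordinates must be chosen privately as well.

Zhang and Xie [1] propose to rank coordinates by their squared noisy gradients during a DP-SGD warm-up. The ranking is post-processing, so it costs no further privacy. They prove a misranking bound that does not involve the dimension, in a simplified model where the true gradient never changes.

A mask, however, is chosen for later use. A coordinate can have zero gradient now and dominate the trained model. We therefore ask whether a warm-up can anticipate noise-free training. Privacy itself is no obstacle: a curator can train in secret and perturb the answer. The question is whether the answer is visible in noisy gradients.

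The answer depends on the number $r$ of directions in which one example's loss can curve, and on how far ahead we look. Our contributions are as follows.

- **Exact exponents for quadratic losses.** At small fixed error, looking $1,2,3,4,\dots$ steps ahead costs $N\mu\approx 1,\ r^{1/4},\ r^{1/3},\ r^{3/8},\dots$ For a general spectral filter, the exponent is determined by its approximation degree (Theorem 5.1). The lower bound holds for every Gaussian noisy-sum algorithm, and a short warm-up matches it up to $\sqrt{\log(2Nd)}$.
- **Concentration does not make a coordinate discoverable.** There are quadratic problems with condition number $O(t^2)$ whose minimizer has 99% of its squared norm on one coordinate. For fixed $t\ge2$ and $N\mu=o(d^{1/2-1/(2t)})$, every noisy-sum mask of size $o(d)$ misses that coordinate with probability $1-o(1)$ (Theorem 5.3).
- **A tight bound for smooth losses.** For smooth Lipschitz losses of $r$ linear features and a fixed horizon, the score of [1] succeeds when $N\mu\gtrsim\sqrt r+\sqrt{\log d}$. No noisy-sum algorithm can improve the $\sqrt r$ term (Theorem 5.4).

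All lower bounds are over worst-case datasets. The quadratic ones assume $d\ge(t+1)r$ and per-example norm bound at least $2(t+1)$.

## 2 Related Work

**Dimension dependence in private optimization.** Low-rank or sparse gradients permit loss guarantees with little or no dependence on the ambient dimension [4, 5, 6]. These works bound an objective value or a gradient norm. We study what a transcript reveals about individual coordinates of a noise-free computation.

**Private selection.** Central-model limits are known for selecting large means [7] and for recovering sparse regression supports [8]. Cheu and Ullman [9] separate the central model from the shuffle and pan-private models for selection, using records of Euclidean norm $\sqrt d$. Our per-example gradients at the starting point have bounded norm, so selecting from their mean is easy. The difficulty comes from the training dynamics. Communication lower bounds have previously been used for local privacy [10].

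**Chains of rotations.** Our hard instance is a multi-party relative of the two-party vector-in-subspace problem. For that problem, Raz [11] gave an $O(\sqrt r)$-bit protocol and Klartag and Regev [12] proved an $\Omega(r^{1/3})$ lower bound. Exponents of the form $1-1/t$ also arise in the query complexity of Forrelation and its variants [13, 14].

We borrow several ideas. Controlling the conditional variance of an overlap follows Vidick's treatment of Gap-Hamming [15]. Shifting a correlation with shared randomness follows Hadar, Liu, Polyanskiy and Shayevitz [16]. Both concern two vectors with no rotation between them. Montanaro and Shao [17] relate matrix functions to approximation degree through tridiagonal matrices. The comparison of Haar and Gaussian matrices by polar decomposition is classical [18]. Our new ingredient is a covariance decomposition that contracts under each rotation while retaining its positive part.

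## 3 Our Method

### 3.1 Problem Setting

A dataset consists of records $z_1,\dots,z_N$ with losses $\ell_i:\mathbb R^d\to\mathbb R$ and average loss $L$. Unmarked norms are Euclidean or operator norms.

**Definition 3.1 (Noisy-sum algorithm).** Fix finitely many sampling rates $q_s\in[1/N,1]$ and noise multipliers $\sigma_s>0$. In round $s$, the algorithm uses its own randomness and the earlier answers to choose a measurable map $h_s$ from records to a Euclidean unit ball. It receives

$$Y_s=\sum_{i\in\mathcal B_s}h_s(z_i)+\sigma_sZ_s,$$

where $\mathcal B_s$ is a Poisson sample of rate $q_s$ and $Z_s$ is standard Gaussian. The output is any post-processing of the answers. The *budget* $\mu$ is given by

$$\mu^2=\sum_s q_s^2/\sigma_s^2 .$$

This includes DP-SGD, DP-Adam and the methods of [1]. It permits arbitrary masks, preconditioners, sketches and Hessian queries before clipping. Running time is unrestricted.

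**Quadratic losses.** For $\Gamma\ge1$, the class $\mathcal Q(d,r,\Gamma)$ consists of datasets with

$$\ell_i(\theta)=\tfrac12\theta^\top H_i\theta-b_i^\top\theta,\qquad H_i\succeq0,\quad \operatorname{rank}H_i\le r,\quad \|H_i\|,\|b_i\|\le\Gamma,$$

whose averages $H$ and $b$ satisfy $\|H\|,\|b\|\le1$. An example is least squares in which each person contributes $r$ rows.

The target is $f(H)b$ for a continuous *filter* $f:[0,1]\to\mathbb R$. Gradient descent from zero with unit steps has gradient $-(I-H)^tb$ at step $t$. The ridge solution is $(H+\lambda I)^{-1}b$. An estimate with sup-norm error $\alpha$ correctly orders any two coordinates whose magnitudes differ by more than $2\alpha$. Define

$$E_t(f)=\min_{\deg p\le t}\ \max_{x\in[0,1]}|f(x)-p(x)|.$$

**Smooth losses.** The class $\mathcal S(d,r,\Gamma)$ consists of datasets with $\ell_i(\theta)=\psi_i(X_i\theta)$, where $X_i\in\mathbb R^{r\times d}$, $\|X_i\|\le1$, and both $\psi_i$ and $\nabla\psi_i$ are $\Gamma$-Lipschitz. Let $g_0,\dots,g_T$ be the gradients of noise-free gradient descent from zero with unit steps. The target is the energy profile

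$$\mathcal E_j=\frac1{T+1}\sum_{s=0}^Tg_{s,j}^2 .$$

Throughout, $K$ denotes a constant that may change from line to line. It may depend on the fixed parameters of a statement, but never on $N,d,r,\mu$.

### 3.2 A Look-Ahead Warm-Up

The algorithm estimates $b,Hb,\dots,H^tb$. Its iterates may be dominated by noise in Euclidean norm, because only individual coordinates need to be accurate. It uses only gradients, since $b_i=-\nabla\ell_i(0)$ and $H_ix=\nabla\ell_i(x)-\nabla\ell_i(0)$.

Put $\sigma=\sqrt{t+1}/\mu$ and $\xi=\sqrt{2\log(80tNd)}$. Let $\operatorname{Avg}_C$ clip each of $N$ vectors to norm $C$, average them, and add $\mathcal N(0,(\sigma C/N)^2I)$.

> **Algorithm 1: Look-ahead warm-up**
>
> **Input:** a polynomial $\sum_{s=0}^tc_sx^s$ with $t\ge1$.
>
> *Phase 1: Dense propagation.*
>
> 1. Set $x_0=\operatorname{Avg}_\Gamma(b_i)$ and $\omega_0=\sigma\Gamma/N$.
> 2. For $s=1,\dots,t-1$, set $C_s=\Gamma\bigl(1+\omega_{s-1}(\sqrt r+\xi)\bigr)$, then $x_s=\operatorname{Avg}_{C_s}(H_ix_{s-1})$ and $\omega_s=\omega_{s-1}+\sigma C_s/N$.
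>
> *Phase 2: Masked readout.*
>
> 3. Set $\tau=\Gamma\omega_{t-1}\xi$. Obtain $y_i$ from $H_ix_{t-1}$ by zeroing all entries of magnitude at most $2\tau$.
> 4. Set $x_t=\operatorname{Avg}_{2\Gamma}(y_i)$.
>
> **Output:** $\hat v=\sum_{s=0}^tc_sx_s$.

In Phase 2, each example applies its own mask before clipping. This keeps the final clipping norm independent of $r$.

## 4 Privacy Analysis

Neighboring datasets differ by replacing one record with a blank record that contributes zero to every sum. The budget $\mu$ corresponds to the usual Rényi differential privacy (RDP) accounting [19].

**Theorem 4.1 (Meaning of the budget).** At every order $a>1$, the composed subsampled-Gaussian RDP cost of a schedule is at least $a\mu^2/2$. Equality holds for full batches.

Consequently, a schedule certified as $(\varepsilon,\delta)$-DP by the RDP conversion used in [1] satisfies

$$\mu^2/2+\mu\sqrt{2\log(1/\delta)}\le\varepsilon .$$

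Algorithm 1 has budget $\mu$, and is $(\varepsilon,\delta)$-DP whenever this inequality holds.

For comparison, we record what output perturbation [20] achieves.

**Proposition 4.2 (Trusted curator).** Fix $\Gamma$, $\alpha>0$, and either a filter $f$ or a horizon $T$. There is a mechanism with RDP cost at most $a\mu^2/2$ at every order $a$ that estimates the corresponding target to sup-norm error $\alpha$, with probability at least $0.9$, whenever $N\mu\ge K\sqrt{\log(2d)}$.

Both proofs are in Appendix A.

## 5 Support-Quality Analysis

The proofs for this section are in Appendix C.

**Quadratic losses.** Our main result identifies the sample exponent for every filter.

**Theorem 5.1 (Approximation degree determines the exponent).** Fix a continuous filter $f$, an integer $t\ge1$, and numbers $\alpha>0$ and $\Gamma\ge1$.

**(a)** Suppose $E_t(f)<\alpha$, and run Algorithm 1 with a best approximating polynomial of degree at most $t$. On every dataset in $\mathcal Q(d,r,\Gamma)$, it achieves $\|\hat v-f(H)b\|_\infty\le\alpha$ with probability at least $0.9$, provided

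$$N\mu\ge K\,r^{(t-1)/(2t)}\sqrt{\log(2Nd)} .$$

**(b)** Suppose $E_{t-1}(f)>\alpha$, $\Gamma\ge2(t+1)$, $d\ge(t+1)r$ and $N\ge t+1$. Any noisy-sum algorithm that achieves this error with probability at least $2/3$ on every dataset in $\mathcal Q(d,r,\Gamma)$ satisfies

$$1+N\mu\ge r^{(t-1)/(2t)}/K .$$

Under these conditions, the exponent is exactly $1/2-1/(2t)$ throughout the interval $E_t(f)<\alpha<E_{t-1}(f)$. Two classical formulas of Chebyshev [21] make the intervals explicit.

**Corollary 5.2 (Gradients and ridge solutions).** Under the size conditions of Theorem 5.1(b), the exponent is $1/2-1/(2t)$ in both of the following cases.

1. The target is the gradient at step $t$, and $0<\alpha<2^{1-2t}$.
2. The target is $(H+\lambda I)^{-1}b$ with $\lambda>0$ fixed, and $E_t<\alpha<E_{t-1}$, where
$$E_t=\frac1{2\lambda(1+\lambda)}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^t,\qquad \kappa=1+\frac1\lambda .$$

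For $r=1$, the cost is only logarithmic. When $r$ is proportional to $d$, two steps of look-ahead already cost order $d^{1/4}$, while a curator pays $\sqrt{\log d}$.

**Learned supports versus random supports.** Extreme concentration of the target does not remove the obstruction.

**Theorem 5.3 (A dominant coordinate can be invisible).** Fix $t\ge2$. Let $d=(t+1)r$ and $N\ge t+1$. There is a distribution on $\mathcal Q(d,r,2(t+1))$ with the following properties.

Almost surely, $H$ is positive definite with condition number at most $1604\,t^2$, and one coordinate $j$ carries at least 99% of $\|H^{-1}b\|^2$. Yet every noisy-sum algorithm that outputs a support $A$ with $|A|\le k$ satisfies

$$\Pr[j\in A]\le\frac kr+\frac{K(1+N\mu)}{r^{(t-1)/(2t)}} .$$

Here $j$ lies in a known block of $r$ coordinates. For $k\le r$, the first term is the success probability of a random mask on that block.

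**General smooth losses.** Without quadratic structure, the full cost appears at once.

**Theorem 5.4 (Smooth losses).** Fix $T\ge1$, $\Gamma\ge1$ and $0<\alpha<1/(2T+2)$.

**(a)** Run $T+1$ rounds of full-batch DP-SGD from zero, with unit steps, clipping norm $\Gamma$ and noise multiplier $\sqrt{T+1}/\mu$. Let $\tilde g_s$ be its noisy gradients and $\nu^2$ their per-coordinate noise variance. Suppose $N\mu\ge K(\sqrt r+\sqrt{\log(2d)})$. Then on every dataset in $\mathcal S(d,r,\Gamma)$, with probability at least $0.9$,

$$\max_j\left|\frac1{T+1}\sum_{s=0}^T\tilde g_{s,j}^2-\nu^2-\mathcal E_j\right|\le\alpha .$$

**(b)** Suppose $r$ and $\Gamma$ exceed an absolute constant, $d\ge r$ and $N\ge2$. Any noisy-sum algorithm that estimates $\mathcal E$ to sup-norm error $\alpha$, with probability at least $2/3$ on every dataset in $\mathcal S(d,r,\Gamma)$, satisfies $N\mu\ge\sqrt r/K$.

## 6 Indistinguishability Analysis

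### 6.1 Setup

A *Gaussian protocol* has several players, each with a private input. In each of finitely many rounds, each player broadcasts a vector plus fresh standard Gaussian noise. The vector may depend on that player's input, on public randomness, and on earlier broadcasts. The protocol has *energy* $\Lambda$ if the squared norms of these vectors always sum to at most $\Lambda$. The transcript $\Pi$ includes the public randomness.

In the *chain problem* in dimension $r$, there are $t+1$ players. They hold, respectively, a unit vector $b$, orthogonal matrices $M_1,\dots,M_{t-1}$, and a unit vector $u$. Their overlap is

$$W=\langle u,M_{t-1}\cdots M_1b\rangle .$$

Under the null law $\mathcal P_0$, the inputs are independent and uniformly (Haar) distributed.

### 6.2 A Bound for Chains of Rotations

**Theorem 6.1 (Chain indistinguishability).** Fix $t\ge1$ and $\zeta\in(0,1)$. There are input laws $\mathcal P_+$ and $\mathcal P_-$, with $\pm W\ge1-\zeta$ almost surely under $\mathcal P_\pm$, such that every Gaussian protocol of energy $\Lambda$ satisfies

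$$\operatorname{TV}\bigl(\operatorname{law}_{\mathcal P_\pm}\Pi,\ \operatorname{law}_{\mathcal P_0}\Pi\bigr)\le\frac{K\sqrt{1+\Lambda}}{r^{(t-1)/(2t)}} .$$

The key estimate involves only the null law.

**Lemma 6.2 (Explained variance).** For the chain problem in dimension $m\ge2$ under $\mathcal P_0$, every Gaussian protocol of energy $\Lambda$ satisfies

$$\mathbb E\bigl(\mathbb E[W\mid\Pi]\bigr)^2\le\frac{K(1+\Lambda)^t}{m^{t+1}} .$$

**Proof sketch.** Given the transcript, the inputs remain independent. The excess second moment of each vector along the chain splits into a positive semidefinite part and a remainder of small operator norm. Each rotation multiplies the bounds on both parts by about $(1+\Lambda)/m$.

Pairing the decompositions at the two ends bounds $\mathbb E[W^2\mid\Pi]-1/m$ from below by a multiple of $(\mathbb E[W\mid\Pi])^2$, minus a small error. The first quantity has mean zero, which gives the lemma. We then embed null instances around every overlap between $0$ and $1$. The lemma bounds the derivative of any test's acceptance probability along this path. Appendix B gives the full proofs.

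**Remark 6.3 (Bits in place of energy).** The proofs also apply to blackboard protocols that send $\Lambda$ bits. Make all randomness public. Posteriors are again products, and their divergence from the prior exceeds $\Lambda\log2+y$ with probability at most $e^{-y}$. These are the only properties used. Hence distinguishing $W\ge1-\zeta$ from $W\le-1+\zeta$ needs $\Omega(r^{1-1/t})$ bits. For three players this is $\Omega(\sqrt r)$.

## 7 Conclusion and Discussion

Noisy gradients can rank the current gradient at logarithmic cost in the dimension. Anticipating noise-free training has a further cost, set by the rank of per-example curvature. For quadratic losses, its exponent is determined by polynomial approximation. No change of score, mask, optimizer or noise schedule within the noisy-sum model lowers that exponent.

The results have several limits. The constants depend on the horizon and accuracy, and can grow exponentially with the horizon. We do not settle the boundary cases $\alpha=E_t(f)$. The hard datasets consist of repeated records, and typical data may be easier. Our targets are coordinates of dense noise-free training, so the theorems do not bound the test loss of a model retrained on a mask. Finally, Proposition 4.2 shows that selection rules which compute across records before adding noise can avoid the lower bounds.

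## Appendix A: Proofs for Privacy Analysis

**Proof of Theorem 4.1.** The cost of one round is at least the order-$a$ Rényi divergence $D_a$ of $P=(1-q)\mathcal N(0,1)+q\mathcal N(1/\sigma,1)$ from $\mathcal N(0,1)$. Jensen's and Hölder's inequalities give

$$\frac{y^2}2+\frac{yq}\sigma\le\log\mathbb E_Pe^{yZ}\le\frac{a-1}aD_a+\frac{ay^2}{2(a-1)} .$$

Taking $y=(a-1)q/\sigma$ yields $D_a\ge aq^2/(2\sigma^2)$. For $q=1$, this is the exact cost of the Gaussian mechanism [19]. Sum over rounds. ∎

**Proof of Proposition 4.2.** In the quadratic case, take a polynomial $p$ within $\alpha/2$ of $f$. Between neighbors, $H$ and $b$ change by at most $\Gamma/N$, and both have norm at most $\Gamma$. By telescoping, $p(H)b$ has Euclidean sensitivity at most $K/N$.

In the smooth case, neighboring runs satisfy

$$\|g_s-g_s'\|\le\Gamma/N+\Gamma\sum_{a<s}\|g_a-g_a'\| .$$

Since $\|g_s\|\le\Gamma$, the vector $\mathcal E$ also has sensitivity at most $K/N$.

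In both cases, add Gaussian noise of standard deviation $K/(N\mu)$ and take a union bound over coordinates. ∎

## Appendix B: Proofs for Indistinguishability Analysis

For a random unit vector $x\in\mathbb R^m$ with $m\ge2$, write

$$\bar x=\mathbb Ex,\qquad Q(x)=m\,\mathbb Exx^\top-I .$$

The matrix $Q(x)$ is traceless. Matrices are paired by the trace inner product, and $\Delta\ge1$ denotes a bound on Kullback–Leibler (KL) divergence.

### B.1 A Covariance Decomposition

**Lemma B.1 (One vector).** Suppose the law of $x$ has KL divergence at most $\Delta$ from the uniform law. Then $Q(x)=P+R$ with $P,R$ symmetric and

$$P\succeq\tfrac m2\,\bar x\bar x^\top,\qquad \|R\|\le1,\qquad \operatorname{tr}P+\|R\|_F^2\le8\Delta .$$

*Proof.* Let $g=\chi x$, where $\chi$ is an independent chi variable with $m$ degrees of freedom. The law of $g$ has KL divergence at most $\Delta$ from $\mathcal N(0,I)$. Let $V=\operatorname{Cov}(g)-I$ have eigenvalues $v_i$. Since Gaussians maximize entropy for a given covariance, all $v_i>-1$ and

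$$\|\mathbb Eg\|^2+\sum_i\bigl(v_i-\log(1+v_i)\bigr)\le2\Delta .$$

We have $Q(x)=(\mathbb Eg)(\mathbb Eg)^\top+V$. Using spectral calculus, set

$$R=\min(V,I),\qquad P=(\mathbb Eg)(\mathbb Eg)^\top+(V-I)_+ .$$

Then $\|R\|\le1$. The bound on $\operatorname{tr}P+\|R\|_F^2$ follows from

$$\min(v,1)^2+(v-1)_+\le4\bigl(v-\log(1+v)\bigr)\qquad(v>-1).$$

Finally, Hölder's inequality gives $(\mathbb E\chi)^2\ge(\mathbb E\chi^2)^3/\mathbb E\chi^4=m^2/(m+2)\ge m/2$. ∎

**Lemma B.2 (One rotation).** Suppose the law of $M$ has KL divergence at most $\Delta$ from Haar measure on $O(m)$. Let $R$ be symmetric and traceless, with $\|R\|\le2\gamma$ and $\|R\|_F\le\gamma\sqrt\Delta$. Then

$$\|\mathbb E\,MRM^\top\|_F\le25\gamma\Delta/m .$$

*Proof.* *Step 1: Gaussian comparison.* Write a standard Gaussian $m\times m$ matrix as $G=US$, where $S=(G^\top G)^{1/2}$. The factor $U$ is Haar and independent of $S$.

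The map $R\mapsto\mathbb E\,SRS$ is self-adjoint, preserves traceless symmetric matrices, and commutes with orthogonal conjugation. Those matrices form an irreducible representation of $O(m)$, so the map acts on them as a scalar $c$.

To bound $c$, apply the complexified map to $zz^\top$ with $z=(e_1+\mathrm ie_2)/\sqrt2$, and multiply by $z^*$ on the left and the complex conjugate of $z$ on the right. This gives

$$c=\mathbb E(z^*Sz)^2\ge(\mathbb E\operatorname{tr}S/m)^2 .$$

We have $\mathbb E\operatorname{tr}S^2=m^2$ and $\mathbb E\operatorname{tr}S^4=m^2(2m+1)\le3m^3$. Hölder's inequality then yields $\mathbb E\operatorname{tr}S\ge m^{3/2}/\sqrt3$, so $c\ge m/3$.

*Step 2: Change of measure.* Fix a symmetric $X$ with $\|X\|_F=1$, and put $y=1/(8\gamma)$. Let $x_i$ and $\rho_j$ be the eigenvalues of $X$ and $R$. By Jensen's inequality,

$$\mathbb Ee^{yc\langle X,URU^\top\rangle}\le\mathbb Ee^{y\langle X,GRG^\top\rangle}=\prod_{i,j}(1-2yx_i\rho_j)^{-1/2}\le e^{2y^2\|R\|_F^2}.$$

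The last step uses $\sum_j\rho_j=0$ and $-\frac12\log(1-2v)\le v+2v^2$ for $|v|\le1/4$. The variational formula for KL divergence now gives

$$c\,\langle X,\mathbb E\,MRM^\top\rangle\le\Delta/y+2y\|R\|_F^2\le8.25\,\gamma\Delta .$$

Take the supremum over $X$. ∎

Say that $x$ has *type* $(\beta,\gamma)$ if $Q(x)=P+R$ with $P,R$ symmetric and

$$P\succeq\beta m\,\bar x\bar x^\top,\qquad \operatorname{tr}P\le\gamma\Delta,\qquad \|R\|\le\gamma,\qquad \|R\|_F\le\gamma\sqrt\Delta .$$

The vector in Lemma B.1 has type $(1/2,8)$.

**Lemma B.3 (Propagation).** Let $x$ have type $(\beta,\gamma)$. Let $M$ be independent of $x$ and as in Lemma B.2. Then $Mx$ has type $(\beta/2,\ 30\gamma\Delta/m)$.

*Proof.* Write $P=\sum_{a\ge0}p_av_av_a^\top$, with unit vectors $v_a$, weights $p_a\ge0$, and first term $p_0v_0v_0^\top=\beta m\,\bar x\bar x^\top$. By data processing, Lemma B.1 applies to each $Mv_a$. Hence

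$$\mathbb E\,Mv_av_a^\top M^\top=(I+P_a+R_a)/m,$$

where $P_a$ and $R_a$ satisfy the bounds of that lemma.

Because $Q(x)$ is traceless, $R^\circ=R+(\operatorname{tr}P/m)I$ is the traceless part of $R$. Thus $\|R^\circ\|\le2\gamma$ and $\|R^\circ\|_F\le\gamma\sqrt\Delta$. By independence, $Q(Mx)=\mathbb E\,MQ(x)M^\top=P'+R'$, where

$$P'=\frac1m\sum_ap_aP_a,\qquad R'=\frac1m\sum_ap_aR_a+\mathbb E\,MR^\circ M^\top .$$

The term $a=0$ shows that $P'\succeq(\beta m/2)(\mathbb EMx)(\mathbb EMx)^\top$. Since $\sum_ap_a\le\gamma\Delta$, Lemmas B.1 and B.2 give

$$\operatorname{tr}P'\le8\Delta\,\frac{\gamma\Delta}m,\qquad \|R'\|\le26\,\frac{\gamma\Delta}m,\qquad \|R'\|_F\le\bigl(\sqrt{8\Delta}+25\bigr)\frac{\gamma\Delta}m .$$

These imply the claim because $\Delta\ge1$. ∎

### B.2 Proof of Lemma 6.2

Condition on the public randomness throughout.

*Step 1: The posterior.* The likelihood of a transcript is a product with one factor for each player's input. The inputs are therefore independent given $\Pi$. Let $D(\Pi)$ be the KL divergence of their joint posterior from the prior, and set $\Delta=1+D(\Pi)$. Each individual posterior has divergence at most $\Delta$.

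Let $\mathsf P_z$ be the transcript law given the inputs $z$. Let $\mathsf P$ be its average over $z$, and let $\mathsf N$ be the law of pure noise. Then $D(\Pi)=\mathbb E[\iota\mid\Pi]$, where

$$\iota=\log\frac{d\mathsf P_z}{d\mathsf N}+\log\frac{d\mathsf N}{d\mathsf P}.$$

Write the broadcasts as $v_l+Z_l$. The first term equals $\sum_l\langle v_l,Z_l\rangle+\frac12\sum_l\|v_l\|^2$. This is a martingale with sub-Gaussian variance proxy $\Lambda$, plus at most $\Lambda/2$. The second term exceeds $y$ with probability at most $e^{-y}$, by Markov's inequality, and has nonpositive mean. Conditional Jensen's inequality gives

$$\mathbb ED(\Pi)\le\Lambda/2,\qquad \mathbb E\Delta^t\le K(1+\Lambda)^t. \tag{1}$$

This step applies to any independent inputs.

*Step 2: A bound for each transcript.* Work under the posterior, and let $x=M_{t-1}\cdots M_1b$. By Lemmas B.1 and B.3, $Q(x)=P+R$ with type $(2^{-t},\gamma)$, where $\gamma=8(30\Delta/m)^{t-1}$. Decompose $Q(u)=P_u+R_u$ by Lemma B.1. Positivity gives

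$$\langle P_u,P\rangle\ge2^{-t-1}m^2\langle\bar u,\bar x\rangle^2 .$$

The other three pairings satisfy

$$|\langle P_u,R\rangle|\le8\gamma\Delta,\qquad |\langle R_u,P\rangle|\le\gamma\Delta,\qquad |\langle R_u,R\rangle|\le\sqrt8\,\gamma\Delta .$$

By posterior independence, $\langle\bar u,\bar x\rangle=\mathbb E[W\mid\Pi]$ and $\langle Q(u),Q(x)\rangle=m^2\mathbb E[W^2\mid\Pi]-m$. Therefore

$$m^2\,\mathbb E[W^2\mid\Pi]-m\ \ge\ 2^{-t-1}m^2\bigl(\mathbb E[W\mid\Pi]\bigr)^2-96\cdot30^{t-1}\frac{\Delta^t}{m^{t-1}} .$$

*Step 3: Averaging.* Under the null, $\mathbb EW^2=1/m$. The left side thus has mean zero. Take expectations and apply (1). ∎

### B.3 Proof of Theorem 6.1

By enlarging $K$, we may assume $r\ge7$. Put $m=r-1$.

*Step 1: Symmetrization.* For $w\in[-1,1]$, define an input law $\mathcal L_w$ in dimension $r$. Draw $b,M_1,\dots,M_{t-1}$ as under the null, then draw $u$ uniformly subject to $W=w$.

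Take any fixed input with overlap $w$, and independent Haar matrices $O_1,\dots,O_t$. The transformed input

$$O_1b,\qquad O_{a+1}M_aO_a^\top\quad(1\le a<t),\qquad O_tu$$

has law $\mathcal L_w$. Indeed, $O_1$ and the transformed matrices are independent and Haar. Pulling the transformed $u$ back through the transformed chain gives $O_1$ times a fixed unit vector whose inner product with $b$ is $w$.

Fix a protocol and a test of its transcript. Let $\varphi(w)$ be the acceptance probability under $\mathcal L_w$.

*Step 2: Embedding.* Fix $\rho\in[0,1)$. Given null inputs $b',M_a',u'$ in dimension $m$ with overlap $W'$, the players form

$$b=(\sqrt\rho,\sqrt{1-\rho}\,b'),\qquad M_a=1\oplus M_a',\qquad u=(\sqrt\rho,\sqrt{1-\rho}\,u').$$

They symmetrize as in Step 1 using public randomness, and run the protocol. This is a protocol of energy $\Lambda$ in dimension $m$. Given its inputs, it accepts with probability $\varphi(\rho+(1-\rho)W')$. Cauchy–Schwarz and Lemma 6.2 yield

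$$\bigl|\mathbb E\bigl[W'\varphi(\rho+(1-\rho)W')\bigr]\bigr|\le K(1+\Lambda)^{t/2}m^{-(t+1)/2}. \tag{2}$$

*Step 3: Differentiation.* The density of $W'$ is $h(y)\propto(1-y^2)_+^{(m-3)/2}$, which is continuously differentiable on $\mathbb R$. The function $(1+y)h(y)$ is also a probability density. Define

$$\Phi(\rho)=\int\varphi\bigl(\rho+(1-\rho)y\bigr)(1+y)h(y)\,dy .$$

Substitute $w=\rho+(1-\rho)y$. At fixed $w$, we have $\partial_\rho y=-(1-y)/(1-\rho)$, so

$$\partial_\rho\,\frac{(1+y)h(y)}{1-\rho}=-\frac{\bigl((1-y^2)h(y)\bigr)'}{(1-\rho)^2}=\frac{(m-1)\,y\,h(y)}{(1-\rho)^2}.$$

Since $\varphi$ is bounded, we may differentiate under the integral in $w$. By (2),

$$|\Phi'(\rho)|=\frac{m-1}{1-\rho}\,\bigl|\mathbb E\bigl[W'\varphi(\rho+(1-\rho)W')\bigr]\bigr|\le\frac{K(1+\Lambda)^{t/2}}{(1-\rho)\,m^{(t-1)/2}}. \tag{3}$$

*Step 4: Endpoints.* Let $\rho_*=1-\zeta/2$. Let $\mathcal P_+$ be the mixture of the laws $\mathcal L_w$ appearing in $\Phi(\rho_*)$. Under it, $W\ge2\rho_*-1=1-\zeta$.

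The null law in dimension $r$ is the mixture of the $\mathcal L_y$ with density $c\sqrt{1-y^2}\,h(y)$, for a normalizing constant $c\ge1$. Both this density and $(1+y)h(y)$ dominate $(1-|y|)h(y)$. Hence $\Phi(0)$ differs from the null acceptance probability by at most $\mathbb E|W'|\le m^{-1/2}$.

Set $\eta=\sqrt{1+\Lambda}\,r^{-(t-1)/(2t)}$. Integrating (3) over $[0,\rho_*]$ bounds the advantage of every test by $m^{-1/2}+K\eta^t$. An advantage is also at most $1$. Since $\min(1,\eta^t)\le\eta$ and $m^{-1/2}\le2\eta$, it is at most $K\eta$.

Obtain $\mathcal P_-$ by negating $u$. This preserves the null law, so the same bound holds. ∎

## Appendix C: Proofs for Support-Quality Analysis

### C.1 Proof of Theorem 5.1(a)

*Step 1: No clipping occurs.* Consider Phase 1 with clipping removed and the same noise. The error $\epsilon_s=x_s-H^sb$ is a centered Gaussian vector. Since $\|H\|\le1$, its covariance is at most $\omega_s^2I$.

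By Gaussian concentration and a union bound, with probability at least $0.9$ the following hold for all $s<t$ and all $i$:

$$\|\epsilon_s\|_\infty\le\omega_s\xi,\qquad \|H_i\epsilon_s\|\le\Gamma\omega_s(\sqrt r+\xi),\qquad \|H_i\epsilon_s\|_\infty\le\Gamma\omega_s\xi,$$

and the noise in the last round has sup norm at most $2\omega_0\xi$. Here there are at most $4tNd$ scalar events, each failing with probability at most $2e^{-\xi^2/2}$.

On this event, $\|H_ix_{s-1}\|\le C_s$. By induction, the actual Phase 1 coincides with the unclipped one.

*Step 2: The masked readout.* Each entry of $H_ix_{t-1}$ is within $\tau$ of the corresponding entry of $H_iH^{t-1}b$. A retained entry therefore has true magnitude greater than $\tau$, and observed magnitude at most twice the true one. Thus $\|y_i\|\le2\Gamma$, and the last round does not clip.

A discarded entry has true magnitude at most $3\tau$. Hence $\|x_s-H^sb\|_\infty\le5\tau$ for all $s\le t$, and

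$$\|\hat v-f(H)b\|_\infty\le E_t(f)+5\tau\sum_s|c_s| .$$

*Step 3: Sample size.* Fix $\eta\in(0,1]$. For large enough $K$, the hypothesis gives $\omega_0\xi\le\eta\,r^{-(t-1)/(2t)}$. Then

$$\omega_s\le\omega_{s-1}\bigl(2+\omega_0(\sqrt r+\xi)\bigr)\le4r^{1/(2t)}\omega_{s-1}.$$

So $\tau\le4^{t-1}\Gamma\eta$. Choose $\eta$ small enough that the total error is at most $\alpha$. ∎

### C.2 From Noisy Sums to Chains

*Simulation.* Suppose a dataset consists of $p$ groups of identical records, together with some publicly known records. Give each group's record to one player, and condition on the batches.

If $n_{s,a}$ copies of player $a$'s record $z_a$ are sampled in round $s$, that player broadcasts

$$\sqrt p\,n_{s,a}\,h_s(z_a)/\sigma_s+Z_{s,a}.$$

Summing the broadcasts, multiplying by $\sigma_s/\sqrt p$, and adding the public records' contribution reproduces $Y_s$ exactly. The protocol has energy $\Lambda=p\sum_s|\mathcal B_s|^2/\sigma_s^2$. Because $q_sN\ge1$,

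$$\mathbb E\Lambda\le2pN^2\mu^2. \tag{4}$$

*The datasets.* Let $F$ be a lower bidiagonal matrix indexed by $0,\dots,t$, with $\|F\|\le1$. Put $J=F^\top F$. Divide the first $(t+1)r$ coordinates into blocks $\theta^0,\dots,\theta^t$ of size $r$.

Start from an input of the chain problem. Public randomness selects a uniform $j\in\{1,\dots,r\}$. Using further public randomness, the last player forms an orthogonal matrix $M_t$ whose $j$th row is $u^\top$ and whose other rows are a uniform orthonormal basis of $u^\perp$. The simulated algorithm does not see this randomness. Define

$$X_0\theta=F_{00}\theta^0,\qquad X_a\theta=F_{a,a-1}M_a\theta^{a-1}+F_{aa}\theta^a\quad(1\le a\le t).$$

Let $n=\lfloor N/(t+1)\rfloor$, and regard $b$ as a vector supported on block $0$. Player $a$ supplies $n$ records with

$$H_i=\frac Nn X_a^\top X_a,\qquad b_i=\frac Nn\,\mathbf 1[a=0]\,b .$$

The remaining records have zero loss.

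On the blocks, $H=U(J\otimes I_r)U^\top$, where $U=\operatorname{diag}(I,M_1,M_2M_1,\dots,M_t\cdots M_1)$. Elsewhere $H$ vanishes. Thus $\|H\|\le1$ and $0\preceq X_a^\top X_a\preceq H$. Since $N/n\le2(t+1)$, the dataset lies in $\mathcal Q(d,r,2(t+1))$.

Block $a$ of $f(H)b$ equals $f(J)_{a0}M_a\cdots M_1b$. Identifying $j$ with the $j$th coordinate of block $t$, we obtain

$$(f(H)b)_j=f(J)_{t0}\,W,\qquad \|f(H)b\|=\|f(J)e_0\| . \tag{5}$$

Apply Theorem 6.1 and average over batches using (4). Under either $\mathcal P_+$ or $\mathcal P_-$, the joint law of $j$ and the algorithm's output is within

$$\eta_*=K(1+N\mu)\,r^{-(t-1)/(2t)} \tag{6}$$

of its null law in total variation. Under the null, $M_t$ is Haar and independent of $j$, so the output is independent of $j$.

### C.3 Proof of Theorem 5.1(b)

*Step 1: An extremal tridiagonal matrix.* Let $E=E_{t-1}(f)$, and let $p$ be a best approximant of degree at most $t-1$. By Chebyshev's alternation theorem [21], there are points $x_0<\dots<x_t$ in $[0,1]$ at which $f-p$ takes the values $\pm E$ with alternating signs.

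Take $w_i$ proportional to $1/\prod_{l\ne i}(x_i-x_l)$, normalized so that $\sum_i|w_i|=1$. These weights alternate in sign and annihilate polynomials of degree less than $t$. Therefore $|\sum_iw_if(x_i)|=E$.

Let $\pi_0=1,\pi_1,\dots,\pi_t$ be the orthonormal polynomials for the masses $|w_i|$ at the points $x_i$. Let $J$ represent multiplication by $x$ in this basis. It is symmetric and tridiagonal, with spectrum $\{x_i\}\subset[0,1]$.

The function $x_i\mapsto\operatorname{sign}w_i$ has unit norm and is orthogonal to all polynomials of degree less than $t$. It therefore equals $\pm\pi_t$, and

$$|f(J)_{t0}|=\Bigl|\sum_iw_if(x_i)\Bigr|=E .$$

Cholesky elimination starting from the last index writes $J=F^\top F$ with $F$ lower bidiagonal.

*Step 2: Testing.* Use this $F$ in Appendix C.2, and choose $\zeta$ with $(1-\zeta)E>\alpha$. By (5), coordinate $j$ of the target has magnitude greater than $\alpha$, with opposite signs under $\mathcal P_+$ and $\mathcal P_-$.

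The sign of the estimate at $j$ therefore distinguishes these laws with advantage at least $1/3$. By (6), $2\eta_*\ge1/3$, which proves the claim. ∎

### C.4 Proof of Theorem 5.3

Let $c=(200t)^{-1/2}$. Define $F$ by

$$2Fx=(x_0,\ x_1-x_0,\ \dots,\ x_{t-1}-x_{t-2},\ cx_t-x_{t-1}).$$

Then $\|F\|\le1$. Forward substitution gives

$$\|(2F)^{-1}\|_F^2=t(t+1)/2+(t+1)/c^2\le401t^2 .$$

So $J$, and hence $H$, is positive definite with condition number at most $1604t^2$.

For $x=(1,\dots,1,1/c)$ we have $Jx=e_0/4$. Use the dataset of Appendix C.2 under $\mathcal P_+$ with $\zeta=0.002$. By (5), applied to the inverse, the fraction of $\|H^{-1}b\|^2$ on coordinate $j$ is at least

$$\frac{(1-\zeta)^2}{1+tc^2}>0.99 .$$

Under the null, $\Pr[j\in A]\le k/r$ by independence. Now apply (6). ∎

### C.5 Proof of Theorem 5.4

**Part (a).** Clipping is inactive, and $\nu=\Gamma\sqrt{T+1}/(N\mu)$. Write $\tilde g_s=g_s+\epsilon_s+\nu Z_s$, where $\epsilon_s$ is the difference between the true gradients at the private and noise-free iterates. Smoothness gives

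$$\|\epsilon_s\|\le\Gamma\sum_{a<s}\|\epsilon_a\|+\frac{\Gamma\nu}N\sum_i\Bigl\|X_i\sum_{a<s}Z_a\Bigr\| .$$

The last term has mean at most $\Gamma\nu\sqrt{sr}$. By induction, $\mathbb E\|\epsilon_s\|\le K\nu\sqrt r$. With probability at least $0.9$, therefore,

$$\max_s\|\tilde g_s-g_s\|_\infty\le K\nu\bigl(\sqrt r+\sqrt{\log(2d)}\bigr).$$

Since $\|g_s\|\le\Gamma$, the claim follows by squaring and averaging.

**Part (b).** *Step 1: The instance.* Let $\mathcal V$ be a $1/2$-separated subset of the unit sphere in $\mathbb R^{r-1}$, with $|\mathcal V|\ge e^{c_0r}$ for an absolute $c_0>0$. Let $\phi$ be a smooth radial bump supported in the open ball of radius $1/4$, with $\phi(0)=1$ and with gradient and Hessian bounded by absolute constants.

One player holds a uniform $b\in\mathcal V$. The other holds independent fair bits $(y_v)_{v\in\mathcal V}$. Write the first $r$ parameters as $(\theta',\theta'')\in\mathbb R^{r-1}\times\mathbb R$. Each player supplies $n=\lfloor N/2\rfloor$ copies of one loss, respectively

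$$-\frac Nn\langle b,\theta'\rangle\qquad\text{and}\qquad\frac Nn\sin(\theta'')\sum_{v\in\mathcal V}y_v\,\phi(\theta'-v).$$

Any remaining record has zero loss. The bumps have disjoint supports, so the dataset lies in $\mathcal S(d,r,\Gamma)$ for an absolute $\Gamma$.

The first noise-free step reaches $(b,0)$, where the derivative in $\theta''$ equals $y_b$. If $y_b=1$, this coordinate has energy at least $1/(T+1)$. If $y_b=0$, the iterates are $(sb,0)$ and its energy is zero. An accurate estimate therefore determines $y_b$.

*Step 2: The transcript does not determine $y_b$.* Suppose $N\mu\le c\sqrt r$ for a small absolute $c$, and use the simulation of Appendix C.2. By (1), (4) and Markov's inequality, the posterior divergence satisfies $D\le100c^2r$ with probability at least $0.98$. Fix such a transcript.

Let $\mathcal V'$ be the set of $v$ for which the posterior mean of $y_v$ lies outside $[0.45,0.55]$. Pinsker's inequality and superadditivity of KL divergence relative to a product measure give $|\mathcal V'|\le200D\le r$. By data processing, the posterior probability that $b\in\mathcal V'$ is at most

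$$\frac{D+\log2}{c_0r-\log r}\le0.02,$$

for $c$ small and $r$ large.

Under the posterior, $b$ is independent of the bits. Every guess of $y_b$ therefore succeeds with overall probability at most $0.55+0.02+0.02<2/3$. ∎
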